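# Regulating the Invisible Handshake: Tight Bounds on Overpricing in a Sequential Market with Mark-to-Market Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents that are scored at market prices can inflate those prices without communicating. We determine how far market design can prevent this when prices must also aggregate information. In our model, $N$ takers with independent private signals place unit orders in a fixed public sequence, and trading against one's signal is costly. The signal law is symmetric, unimodal and smooth, with bounded hazard rate. A regulator observes neither the fundamental value nor the takers' bounded mark-to-market exposures. It commits to any pricing rule, any fees set when an order is placed, and *deferred* fees of size at most $b$ that may depend on later orders.

For large $N$, we show that the smallest achievable distortion (worst-case price drift plus squared pricing error at zero exposure) is of order $\min\{1,(1+b^{-2})/N\}$. Prices can be made asymptotically correct for all exposures if and only if $b\sqrt N\to\infty$. If $b\sqrt N\to0$ and exposures are equal, every design that is accurate at zero exposure is asymptotically at least as overpriced as the unregulated market. Under any fixed design, no-regret learners that use bounded threshold strategies realize the equilibrium drift almost surely.

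## 1 Introduction

Automated traders are commonly evaluated on the market value of their portfolios. Foscari et al. (2025a) showed that this alone can produce *tacit collusion*. In their game, a market maker and a market taker both hold the asset, and gradient ascent leads them to strategies under which the price diverges from its competitive benchmark. They present this as a first step toward mitigation. This paper studies the mitigation problem.

In their model the problem has a trivial solution. All information reaches the price through exogenous shocks, so a regulator loses nothing by abolishing price impact. In actual markets, prices respond to orders because orders carry information. We therefore give each of $N$ takers a private piece of the news, and we give the regulator complete control of the maker, together with the power to charge fees. The question becomes:

*Can a market learn the value of an asset from traders who all gain when its price rises?*

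Competition alone is not enough. If $N$ independent orders are to move the price by a constant amount, each must move it by about $N^{-1/2}$. Each taker then leans toward buying by about $N^{-1/2}$, and the total effect on the price is $N\cdot N^{-1/2}\cdot N^{-1/2}$, a constant. The excess demand has the same size as the ordinary fluctuation of the order flow, so it looks like good news.

This calculation concerns one linear rule. A regulator could instead use price limits, audits, randomized pricing, or taxes that react to the order imbalance. Within the model of section 3, our results cover all of these.

- **Pricing rules and upfront fees do not help.** Suppose a design is asymptotically accurate when takers have no mark-to-market motive. When they share such a motive, its overpricing is asymptotically at least that of the unregulated market, with the same constant (corollary 2).
- **Small deferred fees do.** Fees that depend on *later* orders can remove the overpricing as $N\to\infty$ exactly when their permitted size $b$ satisfies $b\sqrt N\to\infty$ (corollary 1). The fees themselves can therefore vanish.
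- **The rate is tight.** For large $N$ and every $b$, an explicit mechanism minimizes the distortion up to a constant factor (theorem 1).
- **Learners reach these outcomes.** The drift bounds hold almost surely for no-regret takers that use bounded threshold strategies (theorem 5).

## 2 Related works

**Algorithmic collusion and its regulation.** Calvano et al. (2020) and Dou et al. (2025) find collusion among simulated learners in product and financial markets. Foscari et al. (2025a) identify the mark-to-market channel, and their revised paper (2025b) extends it to stochastic gradients and farsighted objectives. We take from them the price dynamics, the execution rule and the outcome-based notion of collusion, which does not require punishment strategies. Work on mitigation includes demand steering by a platform (Johnson et al., 2023) and regret audits (Hartline et al., 2024). Both concern competing sellers.

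**Manipulable benchmarks and data.** The closest design problems are those of Duffie and Dworczak (2021), who optimize a linear benchmark against traders exposed to it, and Frankel and Kartik (2022), whose main analysis optimizes a linear decision rule against a manipulating agent. Zhang (2022) quantifies the manipulation of settlement prices. That unknown incentives contaminate a signal is already shown by Fischer and Verrecchia (2000). Our lower bound ranges over all nonlinear and randomized rules, combined with individual transfers, and it is matched by a construction.

**Elicitation without ground truth.** Paying agents as a function of other agents' reports is the idea behind peer prediction (Miller et al., 2005) and the Bayesian truth serum (Prelec, 2004). Srinivasan et al. (2023) score traders against a later trader. Our fees belong to this family, and they reward the less popular side as in the minority game (Challet and Zhang, 1997). Their purpose is to offset an outside interest in the aggregate, using transfers too small to override most individual decisions.

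**Influence and sequential bias.** Al-Najjar and Smorodinsky (2000) bound the average influence of players in large games. An adversary who slightly biases a sequence of bits can bias any function of them (Santha and Vazirani, 1986; see also Etesami et al., 2020). Here the bias must arise in equilibrium, against transfers designed to stop it. Holmström and Milgrom (1987) observed that an agent who watches the path of its performance can defeat schemes based on rare large penalties. Theorem 3 is in the same spirit.

## 3 Model

On each round, taker $i\in\{1,\dots,N\}$ privately observes a signal $\xi_i$. Its sign $s_i$ is news about the asset, and $|\xi_i|$ measures the taker's reason to act on it. Fix a volatility $\sigma>0$ and write
$$\lambda=\frac{\sigma}{\sqrt N},\qquad Y=\lambda\sum_{i=1}^N s_i .$$

**Assumption 1 (Price formation).** The fundamental value and the price start at $F_1=P_1>0$ and follow
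$$F_{t+1}=F_t\,e^{Y_t}\,\varepsilon_{t+1},\qquad P_{t+1}=(P_t+\delta_t)\,\varepsilon_{t+1},\qquad P_t+\delta_t=P_t\,e^{f_t}.$$
Here $Y_t$ is the news of round $t$, and $f_t$ is the log price impact of that round's orders. The public shocks $\varepsilon_t>0$ are i.i.d. with mean one and independent of everything else. The fundamental is never observed.

**Assumption 2 (Signals).** Signals are i.i.d. across takers and rounds. Their density $p$ is positive, symmetric, twice continuously differentiable and nonincreasing on $[0,\infty)$. The hazard rate $p(u)/\mathbb P(\xi>u)$ is bounded on $[0,\infty)$. Units of utility are chosen so that $2p(0)=1$.

Logistic and Student laws qualify, while the Gaussian law does not. Define the *response function* $r(u)=\mathbb E[\operatorname{sign}(\xi+u)]$. It is odd, $r'=2p$, and there are constants $K,L$ such that for all $u$
$$0<r'(u)\le r'(0)=1,\qquad |r(u)-u|\le K|u|^3,\qquad r'(u)\le L\,(1-r(u)^2).\tag{1}$$
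The last inequality holds because the hazard rate equals $r'/(1-r)$ for $u\ge0$. The logistic law has $r=\tanh$.

### 3.1 $N$-player game

**Definition 1 (Mechanism).** A mechanism with cap $b\ge0$ consists of a public random seed $\omega$ with finite support and the following real functions of the seed and the orders $x\in\{-1,1\}^N$:

- a *pricing rule* $f(\omega,x)$;
- *upfront fees* $c_i(\omega,x_1,\dots,x_i)$, of any size and sign;
- *deferred fees* $\tau_i(\omega,x)$, with $|\tau_i|\le b$.

The pricing rule replaces the maker's strategy. Upfront fees include transaction taxes and charges that depend on the running imbalance.

> **Trading Protocol 1.**
> **Data:** a mechanism, and exposures $\theta=(\theta_1,\dots,\theta_N)\in[0,\bar\theta]^N$ unknown to its designer.
> **For** round $t=1,2,\dots$:
> 1. A fresh seed $\omega$ is announced.
> 2. For $i=1,\dots,N$, taker $i$ observes $\xi_i$ and the earlier orders, then buys ($x_i=1$) or sells ($x_i=-1$).
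> 3. All orders execute at $P_te^{f(\omega,x)}$, fees are charged, and $P_{t+1}$ is revealed.

The payoff of taker $i$ on a round is
$$\theta_i f(\omega,x)-2|\xi_i|\,\mathbf 1\{x_i\ne s_i\}-c_i-\tau_i .\tag{2}$$
The first term is the mark-to-market motive. The execution price equals the expected next price, so the trade itself has zero expected marked profit. What remains is the return on existing holdings, which we measure in logarithms. The second term is the cost of trading against the signal.

Payoffs are expressed per unit of a taker's size, so $\bar\theta$ does not depend on $N$. Unlike Foscari et al. (2025a), we hold exposures fixed and do not track cash or inventory constraints.

## 4 Strategy profiles

A *history* for taker $i$ is a tuple $h=(\omega,x_1,\dots,x_{i-1})$. A *threshold strategy* assigns a number $u_i(h)$ to each history and plays $x_i=\operatorname{sign}(\xi_i+u_i(h))$, so the order has conditional mean $r(u_i(h))$. A profile of threshold strategies induces a law $\mathsf Q$ on the *tape* $(\omega,x)$. For a function $g$ of the tape, put
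$$\partial_i^{\mathsf Q}g(h)=\tfrac12\Big(\mathbb E_{\mathsf Q}[g\mid h,x_i=1]-\mathbb E_{\mathsf Q}[g\mid h,x_i=-1]\Big).$$
This quantity depends only on the strategies of the takers after $i$.

**Lemma 1 (Equilibrium characterization).** *The one-round game has a unique sequentially rational strategy profile, up to null sets of signals. It consists of threshold strategies, and its law $\mathsf Q$ satisfies*
$$u_i=\partial_i^{\mathsf Q}(\theta_if-c_i-\tau_i).\tag{3}$$

*Proof.* We argue backward from $i=N$. Earlier signals affect neither (2) nor later play except through $h$. Since $-2|\xi_i|\mathbf 1\{x_i\neq s_i\}=\xi_ix_i-|\xi_i|$, the expected payoff of order $x_i$ is $x_i(\xi_i+u_i(h))$ plus a term free of $x_i$, with $u_i$ given by (3). Ties have probability zero. □

Write $\mathbb E^\theta$ for expectation in this equilibrium.

**Definition 2 (Drift, error and distortion).** The *drift* and the *pricing error* of a mechanism are
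$$\mu(\theta)=\mathbb E^\theta[f-Y]=\mathbb E^\theta[f],\qquad \mathcal E(\theta)=\mathbb E^\theta[(f-Y)^2].$$
Its *distortion* is
$$D=\mathcal E(0)+\sup_{\theta\in[0,\bar\theta]^N}|\mu(\theta)|.$$

The first term of $D$ requires the market to discover the price when nobody has a reason to inflate it. Without this term, a frozen price would be optimal.

**Definition 3 (Collusion).** Repeated play is *collusive* if $P_t/F_t\to\infty$ almost surely.

Our reference point is the *unregulated market*, with $f=\lambda\sum_i x_i$ and no fees. It applies the square-root impact law to each of $N$ orders of size $1/N$. By (3), $u_i=\theta_i\lambda$. Hence $\mathcal E(0)=0$, and for a common exposure $\vartheta$,
$$\mu(\vartheta\mathbf 1)=N\lambda\, r(\vartheta\lambda)\longrightarrow\vartheta\sigma^2\qquad(N\to\infty).\tag{4}$$

## 5 Mitigation

Define
$$\rho=\rho(N,b)=\min\Big\{1,\ \frac{1+b^{-2}}{N}\Big\},\qquad \rho(N,0)=1 .$$

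**Theorem 1 (Minimax distortion).** *Fix $\sigma,\bar\theta>0$ and a signal law satisfying assumption 2. There are constants $a,C,N_0>0$ such that the following hold for all $N\ge N_0$ and $b\ge0$.*

*(A) Lower bound. There is a profile $\theta\in[0,\bar\theta]^N$ such that every mechanism with cap $b$ and $\mathcal E(0)\le a\rho$ satisfies*
$$\mu(\theta)-\mu(0)\ge a\rho .$$

*(B) Upper bound. Mechanism 1 below has cap $b$ and $\mathcal E(0)=0$. For every $\theta\in[0,\bar\theta]^N$ it satisfies*
$$|\mu(\theta)|\le C\rho,\qquad \mathcal E(\theta)\le C\big(\rho^2+N^{-1/2}\big).$$

*In particular, the infimum of $D$ over all mechanisms with cap $b$ lies between $a\rho/2$ and $C\rho$.*

We prove part (A) in section 5.1 and part (B) in section 5.2 and appendix A.2.

**Corollary 1 (Threshold).** *In the setting of theorem 1, mechanisms with caps $b_N$ and $\sup_\theta\mathcal E(\theta)\to0$ exist if and only if $b_N\sqrt N\to\infty$.*

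*Proof.* The condition is equivalent to $\rho\to0$, so sufficiency follows from (B). Conversely, suppose that the errors vanish while $\rho\ge\rho_0>0$ along a subsequence. Then (A) eventually applies and gives $a\rho_0\le\sqrt{\mathcal E(\theta)}+\sqrt{\mathcal E(0)}$, a contradiction. □

### 5.1 Limits of pricing rules and fees

Let $\vartheta\mathbf 1_m$ be the profile in which the first $m$ takers have exposure $\vartheta$ and the others have none.

**Theorem 2 (Accuracy forces overpricing).** *Under assumption 2, for every $\chi>0$ and $\eta\in(0,1)$ there is $\gamma\in(0,1]$, depending only on $\chi$, $\eta$ and the signal law, with the following property. Let $\vartheta\sigma=\chi$, $N\ge\gamma^{-2}$ and $1\le m\le N$. If a mechanism with cap $b$ satisfies*
$$b^2(m-1)\le\gamma^2\qquad\text{and}\qquad\mathcal E(0)\le\gamma^2\sigma^2\,\frac mN,$$
*then*
$$\mu(\vartheta\mathbf 1_m)-\mu(0)\ge(1-\eta)\,\vartheta\sigma^2\,\frac mN .$$

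The hypothesis controls $f$ only on tapes that are typical at zero exposure. Elsewhere $f$ may be arbitrarily irregular, and the new equilibrium may put its mass there, so we cannot linearize. Instead we compare both equilibria with a third law, in which the first $m$ takers shift their thresholds by $2\vartheta\lambda$. Accuracy forces this shift to raise the mean of $f$ by about $2\vartheta\lambda^2m$. The equilibrium conditions imply that the takers fall short of this level by at most about $\vartheta\lambda^2m$. The full proof is in appendix A.1.

*Proof of theorem 1(A).* Take $\gamma$ from theorem 2 with $\vartheta=\bar\theta$ and $\eta=1/2$. Put $m=\min\{N,1+\lfloor\gamma^2/b^2\rfloor\}$, with $m=N$ if $b=0$. Then $b^2(m-1)\le\gamma^2$. Moreover,
$$1+\lfloor\gamma^2/b^2\rfloor\ge\max\{1,\gamma^2/b^2\}\ge\gamma^2(1+b^{-2})/2,$$
so $m/N\ge\gamma^2\rho/2$. The claim follows with $N_0=\gamma^{-2}$ and $a=\min\{\gamma^4\sigma^2/2,\ \gamma^2\bar\theta\sigma^2/4\}$. □

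**Corollary 2 (No gain below the threshold).** *Under assumption 2, consider mechanisms with $N\to\infty$ and $b_N\sqrt N\to0$.*

*(i) If $\sigma$ is fixed and $\mathcal E(0)\to0$, then $\liminf\mu(\vartheta\mathbf 1)\ge\vartheta\sigma^2$ for every $\vartheta>0$.*

*(ii) If $\sigma=\sigma_N\to\infty$ and $\mathcal E(0)=o(\sigma^2)$, then $\sup_{\theta\in[0,\bar\theta]^N}\mu(\theta)/\sigma\to\infty$.*

*Proof.* Apply theorem 2 with $m=N$, and use $|\mu(0)|\le\sqrt{\mathcal E(0)}$. For (i), let $\eta\to0$. For (ii), take $\vartheta=\chi/\sigma$ with $\chi$ arbitrarily large. □

The bound in (i) is exactly the drift (4) of the unregulated market. Part (ii) describes a round that spans many trading days, with takers who trade once and are scored on the final price. The pricing rule may then estimate the bias from early orders and subtract it. If it remains accurate at zero exposure, its worst-case overpricing is still an unbounded multiple of the volatility of the fundamental.

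For logistic signals and no fees, there is also a bound that needs no accuracy assumption.

**Theorem 3 (Every pricing rule).** *Let $r=\tanh$, let all exposures equal $\vartheta>0$, and let there be no fees. For every $N$ and every $f:\{-1,1\}^N\to\mathbb R$,*
$$\mu(\vartheta\mathbf 1)\ \ge\ \frac1{2\vartheta}\log\mathbb E^0\big[e^{2\vartheta f}\big].$$

*Proof.* Let $V_i$ be the equilibrium expectation of $f$ given the first $i$ orders. At a given history, write the two possible values of $V_i$ as $v\pm d$. By (3), $V_{i-1}=v+d\tanh(\vartheta d)$.

We claim that $z\tanh z\ge\frac12\log\cosh 2z$. Both sides are even and vanish at zero. For $z\ge0$ and $w=\tanh z$, the derivative of their difference is $(1-w^2)\big(z-w/(1+w^2)\big)\ge0$.

Taking $z=\vartheta d$ gives $e^{2\vartheta V_{i-1}}\ge e^{2\vartheta v}\cosh(2\vartheta d)$. Thus $e^{2\vartheta V_i}$ is a supermartingale under the uniform law, which is the law of the orders at zero exposure. Since $V_0=\mu(\vartheta\mathbf 1)$ and $V_N=f$, the result follows. □

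In this setting, Jensen's inequality gives $\mu(\vartheta\mathbf 1)>\mu(0)$ for every nonconstant rule. If $f-Y\to0$ merely in probability at zero exposure, the central limit theorem and Fatou's lemma give $\liminf\mu(\vartheta\mathbf 1)\ge\vartheta\sigma^2$. An audit with vanishing false-alarm probability therefore cannot reduce the limiting drift, however large the price rollback it triggers.

The equilibrium here is the agent quantal response equilibrium of McKelvey and Palfrey (1998). The two recursions compared in the proof are the Boltzmann and mellowmax operators discussed by Asadi and Littman (2017).

### 5.2 Deferred fees

Write $[y]_b=\max\{-b,\min\{y,b\}\}$.

**Mechanism 1 (Sentinels).** *The seed consists of independent fair bits $\omega_1,\dots,\omega_N\in\{0,1\}$. Taker $j$ is a* sentinel *if $\omega_j=1$. The pricing rule is $f=\lambda\sum_ix_i$, there are no upfront fees, and*
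$$\tau_i=(1-\omega_i)\,x_i\,[S_i]_b,\qquad S_i=\sum_{j=i+1}^{\min\{2i,N\}}a_j\,\omega_j\,x_j,\qquad a_j=\frac4{\lfloor j/2\rfloor}.$$

Sentinels pay nothing, so their orders reflect their exposures without interference. Every other taker pays for trading in the same direction as later sentinels, and therefore leans against their expected bias. The weights make the induced selling twice the sentinels' excess buying, on average. Since sentinels are a random half of the market, this cancels the excess buying of the whole market, whatever the exposures are.

The cap matters mainly for the first $O(b^{-2})$ takers, which is also the group used in the lower bound. Appendix A.2 turns this into a proof of theorem 1(B).

Mechanism 1 uses the normalization $2p(0)=1$, so its designer must know one number about the signal law. The threshold of corollary 1 can be reached without this knowledge, at a slower rate.

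**Mechanism 2 (Minority fee).** *There is no seed and there are no upfront fees. The pricing rule is $f=\lambda\sum_ix_i$, and*
$$\tau_i=b\,x_i\sin\Big(N^{-1/2}\sum_{j>i}x_j\Big).$$

**Theorem 4 (Unknown signal law).** *Replace assumption 2 by the assumption that signals are i.i.d. with a bounded symmetric density. Fix $\sigma$ and $\bar\theta$. For $N$ large enough and $3\bar\theta\lambda\le b\le1$, mechanism 2 has $\mathcal E(0)=0$ and, uniformly in $\theta\in[0,\bar\theta]^N$,*
$$|\mu(\theta)|\le\frac{5\bar\theta\sigma^2}{b\sqrt N}+O(N^{-2}),\qquad\mathcal E(\theta)\le\mu(\theta)^2+O(N^{-1/2}).$$

The proof, in appendix A.3, shows that the fee acts as a restoring force on the expected imbalance of the remaining orders.

## 6 Learning dynamics

Computing (3) requires knowing the mechanism and the exposures of the other takers. We now show that learners need neither.

Fix a mechanism and a profile $\theta$, and let $u^*$ be the equilibrium. Fix $A$ such that all equilibrium thresholds lie in $[-A,A]$. Before round $t$, each taker chooses a threshold strategy $u_i^t$ with values in $[-A,A]$, using its past observations and its own randomization. Let $\mathcal U_i(u)$ be the expectation of (2) under the profile $u$.

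**Algorithm Class 1 (No regret).** *For every fixed threshold strategy $w$ with values in $[-A,A]$, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big(\mathcal U_i(w,u^t_{-i})-\mathcal U_i(u^t)\Big)\le0 .$$

Realized payoffs are bounded, so standard adversarial bandit algorithms, run on successively finer grids, belong to this class. They use only the taker's own payoffs.

**Theorem 5 (Learners realize the equilibrium drift).** *Under assumptions 1 and 2, if every taker uses an algorithm in class 1, then almost surely*
$$\frac1T\log\frac{P_T}{F_T}\longrightarrow\mu(\theta).$$

*Proof.* We show by backward induction on $i$ that $T^{-1}\sum_{t\le T}\|u_i^t-u_i^*\|^2\to0$ almost surely. Assume this for all takers after $i$. Since $\mathcal U_i$ is continuous on a compact set, replacing their strategies by the equilibrium ones changes taker $i$'s average regret by $o(1)$.

After this replacement, taker $i$'s conditional payoff at history $h$ has derivative $r'(y)(u_i^*(h)-y)$ in its threshold $y$. Its gain from switching to $u_i^*$ on round $t$ is therefore
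$$\sum_h\pi^t(h)\int_{u_i^*(h)}^{u_i^t(h)}\big(y-u_i^*(h)\big)\,r'(y)\,dy,$$
where $\pi^t(h)$ is the probability of reaching $h$. Thresholds are bounded, so $\pi^t(h)$ and $r'(y)$ are bounded below by positive constants. The gain is thus at least a constant times $\|u_i^t-u_i^*\|^2$, and the no-regret property completes the induction.

Finally, $\log(P_{T+1}/F_{T+1})=\sum_{t\le T}(f_t-Y_t)$. The summands are bounded. Their conditional means are a continuous function of $u^t$, equal to $\mu(\theta)$ at $u^*$. The strong law for bounded martingale differences gives the result. □

Combining theorems 1 and 5 gives the following.

**Corollary 3.** *In the setting of theorem 1, let all takers use algorithms in class 1. Under any mechanism with cap $b$, $\mathcal E(0)\le a\rho$ and $\mu(0)\ge0$, play is collusive at the profile of theorem 1(A), and $P_t/F_t$ grows at exponential rate at least $a\rho$. Under mechanism 1, the exponential rate of $P_t/F_t$ is at most $C\rho$ in absolute value at every profile.*

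## 7 Future works and conclusion

Several restrictions of the model deserve further study. Orders have unit size, are public, and arrive in a sequence that the regulator does not choose. Sealing or shuffling them could change the rate in theorem 1. The mechanism is also fixed across rounds. Corollary 2(ii) covers a regulator that adapts within the takers' evaluation period, but we do not analyze one that learns stable exposures over many such periods. Finally, no trader is paid according to the true fundamental, and theorem 5 gives no convergence rate.

Within the model, the overpricing identified by Foscari et al. (2025a) survives even when the regulator controls the maker, because it works through the same price sensitivity that aggregates information. Accurate pricing rules and upfront taxes leave it asymptotically intact. Fees tied to later orders can reduce it to order $\min\{1,(1+b^{-2})/N\}$, and no mechanism achieves a smaller order of distortion.

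## A Technical Appendix

### A.1 Proof of Theorem 2

Let $\mathcal B(u)$ be the law of $\operatorname{sign}(\xi+u)$, and let $\nu(u)=1-r(u)^2$ be its variance.

**Lemma 2.** *For $u,y\in\mathbb R$, put $\zeta=r(u+y)-r(u)$. Then*

*(i) $\zeta^2\le\zeta y\le y^2$;*

*(ii) $|\zeta|\le Le^{2L|y|}\,\nu(u)\,|y|$;*

*(iii) $\mathrm{KL}\big(\mathcal B(u)\,\|\,\mathcal B(u+y)\big)\le L\zeta y$.*

*Proof.* Part (i) holds because $r$ is increasing and 1-Lipschitz. By (1), $|(\log\nu)'|\le2L$. Hence $r'\le L\nu\le Le^{2L|y|}\nu(u)$ between $u$ and $u+y$, which gives (ii). For (iii), the divergences in the two directions sum to
$$\zeta\,\big(\operatorname{artanh}r(u+y)-\operatorname{artanh}r(u)\big),$$
and $\operatorname{artanh}\circ\, r$ is increasing and $L$-Lipschitz by (1). □

In the rest of this proof, $C$ denotes constants that depend only on $\chi$ and the signal law. The symbol $o(1)$ denotes quantities that tend to zero as $\gamma\to0$, uniformly over all instances that satisfy the hypotheses. Put
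$$\Delta=2\vartheta\lambda=\frac{2\chi}{\sqrt N},\qquad\text{so that}\qquad\Delta\le2\chi\gamma,\quad m\Delta^2\le4\chi^2 .$$
We use three laws on the tape:

- $\mathsf P$, the equilibrium at zero exposure, with thresholds $u_i$;
- $\mathsf Q$, the equilibrium at $\vartheta\mathbf 1_m$, with thresholds $u_i'$;
- $\mathsf R$, with thresholds $u_i+\Delta$ for $i\le m$ and $u_i$ for $i>m$.

Backward induction in (3) gives $u_i'=u_i$ for $i>m$. For $i\le m$, define the following functions of the history:
$$y_i=u_i'-u_i-\Delta,\qquad \zeta_i=r(u_i')-r(u_i+\Delta),\qquad J_i=\zeta_iy_i\ge0,$$
$$\nu_i=\nu(u_i+\Delta),\qquad e_i=\partial_i^{\mathsf Q}\tau_i-\partial_i^{\mathsf P}\tau_i .$$
Let $\mathcal J=\mathbb E_{\mathsf R}\sum_{i\le m}J_i$, which is finite because there are finitely many tapes.

An upfront fee does not depend on later orders, so $\partial_i^{\mathsf Q}c_i=\partial_i^{\mathsf P}c_i$. Subtracting the two instances of (3) gives
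$$\vartheta\,\partial_i^{\mathsf Q}f=y_i+\Delta+e_i\qquad(i\le m).\tag{5}$$

**Step 1: the shift raises the price.** We show that
$$\mathbb E_{\mathsf R}f-\mathbb E_{\mathsf P}f\ge(1-o(1))\,m\lambda\Delta .\tag{6}$$

Write $r_i=r(u_i)$ and work in the equilibrium at zero exposure. Each tape is a product event in the seed and the signals, so the signals are independent given the tape. Given the history before order $i$, the variables $s_i$, $x_i$ and $s_ix_i$ have means $0$, $r_i$ and $1-|r_i|$. Since $x_i$ is binary, the regression of $s_i$ on $x_i$ is linear, and
$$\hat Y:=\mathbb E^0[Y\mid\omega,x]=\lambda\sum_{i=1}^N\frac{x_i-r_i}{1+|r_i|}.$$
The residual variance of this regression is $2|r_i|/(1+|r_i|)\ge|r_i|$. Therefore
$$\mathbb E_{\mathsf P}(f-\hat Y)^2+\lambda^2\sum_{i=1}^N\mathbb E_{\mathsf P}|r_i|\ \le\ \mathcal E(0)\ \le\ \gamma^2\lambda^2m.\tag{7}$$

Put $v_i=r(u_i+\Delta)-r_i\ge0$. The likelihood ratio is
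$$Z=\frac{d\mathsf R}{d\mathsf P}=\prod_{i\le m}\Big(1+\frac{v_i(x_i-r_i)}{1-r_i^2}\Big).$$
Under $\mathsf P$, each factor has conditional mean one. Its conditional second moment is $1+v_i^2/(1-r_i^2)\le1+C\Delta^2$, by lemma 2(ii). Since $m\Delta^2$ is bounded, $\mathbb E_{\mathsf P}(Z-1)^2\le Cm\Delta^2$. By Cauchy–Schwarz and (7),
$$\big|\mathbb E_{\mathsf R}(f-\hat Y)-\mathbb E_{\mathsf P}(f-\hat Y)\big|\le C\gamma\,m\lambda\Delta.\tag{8}$$

On the other hand,
$$\mathbb E_{\mathsf R}\hat Y-\mathbb E_{\mathsf P}\hat Y=\lambda\,\mathbb E_{\mathsf R}\sum_{i\le m}\frac{v_i}{1+|r_i|}.$$
Let $B\in[0,1]$ be the fraction of indices $i\le m$ with $|r_i|>\gamma$. By (7), $\mathbb E_{\mathsf P}B\le\gamma$, and so
$$\mathbb E_{\mathsf R}B\le(\mathbb E_{\mathsf P}Z^2)^{1/2}(\mathbb E_{\mathsf P}B)^{1/2}\le C\sqrt\gamma .$$
For the other indices, $|u_i|\le r^{-1}(\gamma)=o(1)$. Since $r'$ is continuous and $r'(0)=1$, their terms are at least $(1-o(1))\Delta$. All terms are nonnegative. Together with (8), this proves (6).

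**Step 2: deferred fees react weakly.** We show that
$$|e_i|\le2\gamma,\qquad\mathbb E_{\mathsf R}\sum_{i\le m}\nu_ie_i^2\le8L\gamma^2\,(\mathcal J+m\Delta^2).\tag{9}$$

The continuation strategies agree after order $m$, so $e_m=0$. This settles the case $m=1$. If $m\ge2$, then $|e_i|\le2b\le2\gamma$.

For a partial tape $g=(h,x_i)$, let $\mathsf P_g,\mathsf Q_g,\mathsf R_g$ be the conditional laws of the remaining orders. Let $d(g)$ be the total variation distance between $\mathsf P_g$ and $\mathsf Q_g$. Since $|\tau_i|\le b$,
$$|e_i(h)|\le b\,\big(d(h,1)+d(h,-1)\big).$$
Also, $\nu_i=4\,\mathsf R(x_i=1\mid h)\,\mathsf R(x_i=-1\mid h)$ is at most four times either probability. Hence
$$\mathbb E_{\mathsf R}[\nu_ie_i^2]\le8b^2\,\mathbb E_{\mathsf R}[d(g)^2].$$
The triangle inequality and Pinsker's inequality give
$$d(g)^2\le\mathrm{KL}(\mathsf R_g\|\mathsf Q_g)+\mathrm{KL}(\mathsf R_g\|\mathsf P_g).$$
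By the chain rule for relative entropy and parts (i) and (iii) of lemma 2, the right side has $\mathsf R$-expectation at most $L(\mathcal J+m\Delta^2)$. Summing over $i\le m-1$ and using $b^2(m-1)\le\gamma^2$ proves (9).

**Step 3: the equilibrium is not far below the shifted law.** We use the performance-difference argument of Kakade and Langford (2002). Let $V_i=\mathbb E_{\mathsf Q}[f\mid\omega,x_1,\dots,x_i]$. Then
$$V_i-V_{i-1}=\big(x_i-r(u_i')\big)\,\partial_i^{\mathsf Q}f .$$
Sum over $i$ and take expectations under $\mathsf R$. The seed has the same law under $\mathsf R$ and $\mathsf Q$, and the terms with $i>m$ have mean zero. Using (5), we obtain
$$\vartheta\,(\mathbb E_{\mathsf Q}f-\mathbb E_{\mathsf R}f)=\mathbb E_{\mathsf R}\sum_{i\le m}\big(J_i+\zeta_i\Delta+\zeta_ie_i\big).\tag{10}$$

Put $\beta=\sqrt\gamma$, which we may take below $1/2$, and split $J_i=(1-2\beta)J_i+\beta J_i+\beta J_i$. By lemma 2(i),
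$$(1-2\beta)J_i+\zeta_i\Delta\ \ge\ (1-2\beta)\zeta_i^2+\zeta_i\Delta\ \ge\ -\frac{\Delta^2}{4(1-2\beta)} .$$
Next, we claim that
$$\beta J_i+\zeta_ie_i\ge-\frac{C\nu_ie_i^2}{\beta} .$$
If $|y_i|\ge|e_i|/\beta$, the left side is nonnegative, because $J_i=|\zeta_i||y_i|$. Otherwise $|y_i|<|e_i|/\beta\le2$, and lemma 2(ii) gives $|\zeta_ie_i|\le C\nu_i|y_i||e_i|\le C\nu_ie_i^2/\beta$.

Inserting these two bounds and (9) into (10) gives
$$\vartheta\,(\mathbb E_{\mathsf Q}f-\mathbb E_{\mathsf R}f)\ge-\frac{m\Delta^2}{4(1-2\sqrt\gamma)}+\sqrt\gamma\,\mathcal J-C\gamma^{3/2}(\mathcal J+m\Delta^2).$$
For small $\gamma$ the total coefficient of $\mathcal J$ is nonnegative, so no upper bound on $\mathcal J$ is needed. Thus
$$\mathbb E_{\mathsf Q}f-\mathbb E_{\mathsf R}f\ge-(1+o(1))\,\frac{m\Delta^2}{4\vartheta}.\tag{11}$$

Adding (6) and (11), with $\Delta=2\vartheta\lambda$, yields
$$\mu(\vartheta\mathbf 1_m)-\mu(0)\ge(2-1-o(1))\,\vartheta\lambda^2m .$$
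Since $\lambda^2=\sigma^2/N$, taking $\gamma$ small enough proves the theorem. □

### A.2 Proof of Theorem 1(B)

Implied constants depend only on $\sigma$, $\bar\theta$ and $K$. Put $U=8\bar\theta\lambda$ and $W_i=\{j:i<j\le\min\{2i,N\}\}$. For $j\in W_i$ we have $a_j\le8/i$, and $|W_i|\le i$. Each $j\ge2$ belongs to exactly $\lfloor j/2\rfloor$ of the sets $W_i$. Hence
$$\sum_{j\in W_i}a_j\le8,\qquad\sum_{j\in W_i}a_j^2\le\frac{64}i,\qquad\sum_{i:\,j\in W_i}a_j=4\quad(2\le j\le N).\tag{12}$$

**Equilibrium.** By backward induction in (3), thresholds depend on $\omega$ but not on earlier orders. So $\partial_if=\lambda$, and orders are independent given $\omega$. A sentinel $j$ has threshold $\theta_j\lambda$ and mean order $q_j:=r(\theta_j\lambda)\in[0,\bar\theta\lambda]$.

Let $\psi(y)=y-[y]_b$, and define
$$M_i=\mathbb E[S_i\mid\omega]=\sum_{j\in W_i}a_j\omega_jq_j\in[0,U],\qquad\Gamma_i=\mathbb E[\psi(S_i)\mid\omega].$$
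Then
$$u_i=\theta_i\lambda-(1-\omega_i)(M_i-\Gamma_i).\tag{13}$$

**The loss from the cap.** Fix $\omega$ and regard $\Gamma_i$ as a multi-affine function of the means $(q_j)$. It vanishes at $q=0$, because $\psi$ is odd. The function $\psi$ is nondecreasing, 1-Lipschitz and zero on $[-b,b]$. Thus, for $j\in W_i$,
$$0\le\frac{\partial\Gamma_i}{\partial q_j}\le a_j\omega_j\,\mathbb P\big(|S_i-a_j\omega_jx_j|>b-a_j\ \big|\ \omega\big).\tag{14}$$
Integrating along the segment from $0$ to $q$ gives $0\le\Gamma_i\le M_i$. In particular $|u_i|\le U$. If $\theta=0$, all thresholds vanish and $f=Y$, so $\mathcal E(0)=0$.

We claim that, for every $\omega$,
$$\lambda\sum_i\Gamma_i=O(\rho).\tag{15}$$
The left side is always at most $\lambda NU=8\bar\theta\sigma^2$. If $b<4U$, then $\rho$ is bounded below by a positive constant, and (15) follows.

Suppose that $b\ge4U$, and let $i\ge32/b$. Then $a_j\le b/4$ for $j\in W_i$. Along the whole segment, the mean of $S_i-a_j\omega_jx_j$ lies in $[0,b/4]$. The event in (14) therefore requires a deviation of more than $b/2$ from the mean. By Hoeffding's inequality and (12), its probability is at most $2e^{-b^2i/512}$, so $\Gamma_i\le2Ue^{-b^2i/512}$. Using $\Gamma_i\le U$ for $i<32/b$, we get
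$$\lambda\sum_i\Gamma_i\le\lambda U\Big(\frac{32}b+\frac{1024}{b^2}\Big)=O\Big(\frac{1+b^{-2}}N\Big).$$
Together with the bound $8\bar\theta\sigma^2$, this proves (15).

**Cancellation.** Define
$$H(\omega)=\lambda\sum_i\big(\theta_i\lambda-(1-\omega_i)M_i\big).$$
By (1), (13) and (15), and since $\lambda NKU^3=O(1/N)=O(\rho)$,
$$\mathbb E[f-Y\mid\omega]=\lambda\sum_ir(u_i)=H(\omega)+O(\rho)\tag{16}$$
uniformly in $\omega$. For $i\neq j$ we have $\mathbb E[(1-\omega_i)\omega_j]=1/4$. The last identity in (12) then gives
$$\mathbb EH=\lambda\Big(\sum_{j=1}^N\theta_j\lambda-\sum_{j=2}^Nr(\theta_j\lambda)\Big)=\theta_1\lambda^2+O(N\lambda^4)=O(1/N).$$
Hence $|\mu(\theta)|=O(\rho)$.

**Pricing error.** By (12), changing one bit of $\omega$ changes $H$ by at most $\lambda(U+4\bar\theta\lambda)=O(1/N)$. The Efron–Stein inequality gives $\operatorname{Var}H=O(1/N)$.

Given $\omega$, the variables $x_i-s_i$ are independent, with second moments $2|r(u_i)|\le2U$. Thus
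$$\operatorname{Var}(f-Y\mid\omega)\le2\sigma^2U=O(N^{-1/2}).$$
Combining these bounds with (16) gives $\mathcal E(\theta)=O(\rho^2+N^{-1/2})$. □

### A.3 Proof of Theorem 4

Here $r$ is odd, nondecreasing and $\Lambda$-Lipschitz for some $\Lambda$. The proof of lemma 1 still applies, with conditional expectations computed from the continuation strategies. Put $\alpha=N^{-1/2}$, and take $N$ large enough that $\Lambda\tan\alpha\le1$.

By backward induction, all thresholds are constants. The orders are therefore independent, with means $q_j=r(u_j)$. The complex number
$$\mathbb Ee^{\mathrm i\alpha x_j}=\cos\alpha+\mathrm i\,q_j\sin\alpha$$
has modulus in $[\cos\alpha,1]$. Its argument is $g(u_j)$, where $g(u)=\arctan(r(u)\tan\alpha)$. The function $g$ is odd, nondecreasing and 1-Lipschitz, hence also $(1/b)$-Lipschitz.

Put $\Phi_i=\sum_{j>i}g(u_j)$. Since $\cos^N\alpha\ge(1-\frac1{2N})^N\ge\frac12$, equation (3) becomes
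$$u_i=\theta_i\lambda-b\,w_i\sin\Phi_i\quad\text{with }w_i\in[\tfrac12,1],\qquad\Phi_{i-1}=\Phi_i+g(u_i),\qquad\Phi_N=0 .$$

Let $z=\bar\theta\lambda/b\le1/3$. We show by backward induction that $\Phi_i\in[0,(\pi+1)z]$, an interval contained in $[0,\pi/2]$.

- Since $u_i\ge-b\Phi_i$, we have $g(u_i)\ge-\Phi_i$, and so $\Phi_{i-1}\ge0$.
- If $\Phi_i\ge\pi z$, then $b\,w_i\sin\Phi_i\ge b\Phi_i/\pi\ge\bar\theta\lambda$. Hence $u_i\le0$ and $\Phi_{i-1}\le\Phi_i$.
- If $\Phi_i<\pi z$, then $g(u_i)\le z$ gives $\Phi_{i-1}\le(\pi+1)z$.

It follows that $|u_i|\le5\bar\theta\lambda$, and so $q_i=O(N^{-1/2})$. Using $|\arctan y-y|\le|y|^3/3$ and $\tan\alpha\ge\alpha$, we obtain
$$|\mu(\theta)|=\lambda\Big|\sum_jq_j\Big|\le\frac{\lambda\Phi_0}{\tan\alpha}+\frac{\lambda\tan^2\alpha}3\sum_j|q_j|^3\le\frac{5\bar\theta\sigma^2}{b\sqrt N}+O(N^{-2}).$$

As in appendix A.2, $\operatorname{Var}(f-Y)\le2\lambda^2\sum_j|q_j|=O(N^{-1/2})$. If $\theta=0$, the recursion gives $u_i=0$ for all $i$, so $\mathcal E(0)=0$. □
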